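# Root-exponential energy laws for bilinear networks under scheduled or sign-preserving modulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Cortés showed that difficult-to-control symmetric networks remain so when finitely many interconnections can be modulated. We determine the growth of the worst-case energy, up to polynomial factors, in two settings. In both, time is discrete, the $n\times n$ network matrix $A$ has norm at most a fixed $\rho<1$, targets have unit norm, and the energy includes the modulation. In the first, the modulation is scheduled before the target is known. For a fixed number of control nodes and modulation of fixed rank $r$, the energy is at least $\exp\big(2\sqrt{(n/r)\log(1/\rho)}-O(\log n)\big)$. Line networks attain this bound for every $r\ge2$. In the second, the modulation may depend on the target. It acts on the links entering a single control node, and may reverse neither their signs nor the sign of the determinant. For uniformly positive definite networks whose unmodulated energy is at most $\exp(n^{O(1)})$, the energy equals $\exp\big(2\sqrt{\log(1/\det A)}+O(\log n)\big)$.

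## I. Introduction

Steering a large stable network from a few nodes is expensive, because the effect of an input fades before enough independent directions have been excited. An actuator that changes the strength of a link can counter this decay by amplifying signals already in the network. A few such actuators amplify only a few directions at a time, however, and all the others keep fading meanwhile. This paper quantifies that competition.

#### Literature review

For a symmetric linear network with spectral radius $\rho<1$ and $m$ control nodes, the worst-case energy is at least $(1-\rho^2)\rho^{-2(\lceil n/m\rceil-1)}$ [2, Corollary 3.2]. Related bounds for other eigenvalue distributions appear in [3]. These results require a constant network matrix.

The closest work is [1], which introduces Gramian-based reachability metrics for bilinear networks. Its Theorem 2 bounds the energy by the bilinear Gramian for inputs of small amplitude. Its Theorem 5 shows that the normalized worst-case energy of a difficult-to-control symmetric network still diverges when finitely many interconnections are modulated, but states no rate. In continuous time, [4] gives a Gramian estimate without an amplitude restriction. That estimate contains a factor exponential in the energy, so the resulting lower bound is only logarithmic in the inverse Gramian eigenvalue.

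Links that vary independently of the target are studied under the name of temporal networks. Large energy savings are reported in [5], and [6] explains such savings by viewing a varying link as a virtual driver node. We are not aware of earlier matching bounds on the growth with $n$ in either of our settings.

Our proofs borrow the selection of a submatrix of maximal volume from [7] and the theory of totally nonnegative matrices from [8], [9]. See [10] for applications of that theory to time-varying systems. The backward timetable in our constructions is similar in spirit to the solution of the jeep problem [11].

#### Statement of contributions

We consider unit-norm targets and networks with $\|A\|\le\rho<1$.

First, we prove a root-exponential lower bound for all scheduled modulations of fixed rank, with a fixed number of control nodes. The horizon and amplitude are arbitrary, and the modulated network may be unstable. With a fixed amplitude limit, the bound becomes exponential.

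Second, we show that line networks attain the root-exponential bound up to polynomial factors, for every rank $r\ge2$.

Third, we treat target-dependent, sign-preserving modulation at a single control node. For uniformly positive definite networks with unmodulated energy at most $\exp(n^{O(1)})$, we show that $\det A$ determines the worst-case energy up to polynomial factors. In particular, for unit-norm targets, [1, Theorem 5] cannot be strengthened to exponential growth, even under the sign constraint.

#### Organization

Section II defines the two energies. Section III studies the Gramian along a modulation. Sections IV and V give the lower and upper bounds for scheduled modulation. Section VI treats sign-preserving modulation, and Section VII concludes.

#### Notation

Norms of vectors and finite sequences are Euclidean, and matrix norms are spectral. We write $e_i$ for the canonical vectors and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. The compound matrix $\Lambda^iM$ consists of the $i\times i$ minors $\det M[\mathbf i,\mathbf j]$ of $M$. A matrix is *totally nonnegative* if all its minors are nonnegative.

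Asymptotic statements are for large $n$. Implied constants depend only on parameters declared fixed, and never on $n$ or the modulation. A quantity is *tame* if it is at most $\exp(n^{O(1)})$.

## II. Problem Formulation

Consider the bilinear network
$$x(k+1)=A_kx(k)+Bu(k),\qquad A_k=A+\sum_jv_j(k)F_j,\tag{1}$$
with $x(0)=0\in\mathbb R^n$. We call $u$ the *input* and $v=(v(0),\dots,v(K-1))$ the *modulation*. The horizon $K$ is free.

**Assumption 1** *(Contractive network with low-rank modulation).* There are fixed $\rho\in(0,1)$, $\kappa>0$ and positive integers $m,r$ such that $\|A\|\le\rho$, the matrix $B$ has $m$ columns, each of norm at most one, and for every vector $w$,
$$\operatorname{rank}\sum_jw_jF_j\le r,\qquad\Big\|\sum_jw_jF_j\Big\|\le\kappa\|w\|.$$

The conditions on the $F_j$ hold if they have boundedly many nonzero entries of bounded size, as in [1, Theorem 5]. One may take $r$ to be the number of nodes that the modulated links enter.

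Given $v$, define the reachability matrix and Gramian
$$R_v=[\,B\;\;A_{K-1}B\;\;\cdots\;\;A_{K-1}\cdots A_1B\,],\qquad\mathcal W_v=R_vR_v^T.$$
The total energy needed to reach the hardest unit target with this modulation is
$$J(v)=\|v\|^2+1/\lambda_{\min}(\mathcal W_v).$$

**Definition 1** *(Worst-case energies).* For a class of admissible modulations, let
$$\mathcal E=\sup_{\|x_f\|=1}\ \inf_{u,v:\ x(K)=x_f}\big(\|u\|^2+\|v\|^2\big),\qquad\mathcal E_{\rm sch}=\inf_vJ(v).$$

The inner problem in $\mathcal E$ is the minimum-energy problem of [1], in which $v$ may depend on the target. In the *scheduled* energy $\mathcal E_{\rm sch}$, one modulation must serve all targets, so $\mathcal E\le\mathcal E_{\rm sch}$. We use unit targets as in [2], [3], whereas [1, Definition 2] normalizes over targets of all sizes. The two conventions differ for nonlinear systems.

## III. Reachability Gramian Along a Modulation

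In this section Assumption 1 holds and $v$ is any modulation with $J=J(v)<\infty$. Set
$$c=\log(1/\rho),\qquad L=\log(n+J),\qquad G_k=\log\big(1+\kappa\|v(k)\|/\rho\big).$$
A *pulse born at time $t$* is a solution of $f(k+1)=A_kf(k)$, $k\ge t$, for which $f(t)$ is a column of $B$. The columns of $R_v$ are the final values of the pulses born at times $1,\dots,K$.

**Lemma 1** *(A well-conditioned family of pulses).* There are pulses $f_1,\dots,f_n$, born at times $t_1\le\dots\le t_n\le K$, such that $K-t_1=O(e^L)$ and $Y=[f_1(K)\cdots f_n(K)]$ satisfies $\sigma_n(Y)\ge e^{-O(L)}$.

*Proof.* By the arithmetic-geometric mean and Cauchy–Schwarz inequalities, a pulse of age $d$ has norm at most $(\rho+\kappa\sqrt{J/d})^d$. Let $d_0=\lceil C(n+J)\rceil$ with $C$ a large constant. For $d\ge d_0$ this norm is at most $((1+\rho)/2)^d$. The squared norms of all columns of age at least $d_0$ therefore sum to at most $1/(2J)$.

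The remaining columns, at most $md_0$ in number, form a matrix $R'$ with $\sigma_n(R')^2\ge1/(2J)$. Let $Y$ be an $n\times n$ submatrix of $R'$ with maximal absolute determinant. By Cramer's rule, $R'=YX$ with all $|X_{ij}|\le1$. Hence $\sigma_n(Y)\ge(2Jnmd_0)^{-1/2}$. ∎

Let $j(k)$ be the number of these pulses born by time $k$. For $0\le i<n$, define
$$\mathcal T_i=\{t_{i+1},\dots,K-1\}=\{k<K:j(k)>i\},\qquad T_i=|\mathcal T_i|.$$
For $k\ge t_i$, let $V_i(k)$ be the volume of the parallelepiped spanned by $f_1(k),\dots,f_i(k)$, and put $V_0=1$. These volumes are positive because $Y$ is invertible. Each column of $Y$ is at distance at least $\sigma_n(Y)$ from the span of the others, so
$$V_n(K)\ge e^{-O(L)(n-i)}\,V_i(K).\tag{2}$$

The next result says that the modulation applied after time $t_{i+1}$ must offset the decay of $f_{i+1},\dots,f_n$. Earlier amplification does not help.

**Lemma 2** *(Volume balance).* For $0\le i<n$, the quantity $D_i=\sum_{k\in\mathcal T_i}(j(k)-i)$ satisfies
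$$cD_i\le r\sum_{k\in\mathcal T_i}G_k+O(L)(n-i).\tag{3}$$

*Proof.* The ratio $V_j/V_i$ is the volume spanned by the components of $f_{i+1},\dots,f_j$ orthogonal to $f_1,\dots,f_i$. We follow it from time $t_{i+1}$, starting with $j=i$ and value one. Including a newborn pulse multiplies it by at most one.

A time step applies $A_k$ to these components and then projects orthogonally. It therefore multiplies the ratio by at most the product of the $j(k)-i$ largest singular values of $A_k$. We have $\sigma_1(A_k)\le\rho e^{G_k}$, and $\sigma_{r+1}(A_k)\le\rho$ by the rank condition. The product is thus at most $\rho^{j(k)-i}e^{rG_k}$. Comparing the final ratio with (2) gives (3). ∎

**Lemma 3** *(Early pulses are old).* Let $G=1+\max_kG_k$. There is a positive integer $d=O(L)$ such that
$$D_i\ge\exp\Big(\frac{c\,(n-d-i)}{2rG}\Big),\qquad0\le i\le n-d.$$

*Proof.* We have $D_i=\sum_{l>i}(K-t_l)$, so $D_i-D_{i+1}=T_i$. At most $m$ pulses share a birth time, which gives $D_i\ge(n-i)^2/(2m)-(n-i)$.

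Take $d=\lceil CL\rceil$ with $C$ large. For $i\le n-d$, we have $D_i\ge1$ and the last term of (3) is at most $cD_i/2$. Hence $cD_i\le2rG(D_i-D_{i+1})$, and so $D_{i+1}\le e^{-c/(2rG)}D_i$. Iterating up to the index $n-d$ proves the claim. ∎

## IV. Minimum Energy for Scheduled Modulation

We now convert a volume balance into an energy bound. We allow unequal decay rates, which Section VI will need.

**Proposition 1** *(From volumes to energy).* In the setting of Section III, suppose that $L=O(\sqrt n)$. Let $c_1,\dots,c_n$ lie in a fixed compact subset of $(0,\infty)$, and put $S_i=c_1+\dots+c_i$. If
$$\sum_{k\in\mathcal T_i}\big(S_{j(k)}-S_i\big)\le\sum_{k\in\mathcal T_i}G_k+O(T_i)+n^{O(1)}\tag{4}$$
for all $0\le i<n$, then $\log J\ge2\sqrt{S_n}-O(\log n)$.

*Proof.* Denote the left side of (4) by $Q_i$. Then
$$Q_i=\Theta(D_i),\qquad Q_i=O(nT_i),\qquad Q_i-Q_{i+1}=c_{i+1}T_i.$$
Since $G=O(L)=O(\sqrt n)$, Lemma 3 provides an index $n_0=n-O(\sqrt n\log n)$ such that, for all $i\le n_0$, we have $Q_i\ge1$ and the last term of (4) is at most $Q_i/n$.

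Next, $G_k\le\frac12\log(1+\|v(k)\|^2)+O(1)$ and $T_i+J=O(e^L)$. By concavity of the logarithm,
$$\sum_{k\in\mathcal T_i}G_k\le\frac{T_i}2\log\Big(1+\frac J{T_i}\Big)+O(T_i)\le\frac{T_i}2\big(L-\log T_i+O(1)\big).$$
Put $z_i=L+\log n+C-\log Q_i$. For a large constant $C$ and all $i\le n_0$, we have $z_i\ge1$, and (4) yields
$$(1-1/n)\,Q_i\le T_iz_i/2.$$
Therefore, for $i<n_0$,
$$z_{i+1}-z_i=\log\frac{Q_i}{Q_{i+1}}\ge\frac{c_{i+1}T_i}{Q_i}\ge\frac{2(1-1/n)c_{i+1}}{z_i}.$$
This implies $z_{i+1}^2-z_i^2\ge4(1-1/n)c_{i+1}$. Summing over $i<n_0$,
$$(L+\log n+C)^2\ge z_{n_0}^2\ge4S_n-O(\sqrt n\log n).$$
As $S_n=\Theta(n)$, we obtain $L\ge2\sqrt{S_n}-O(\log n)$. Finally, $J=e^L-n\ge e^L/2$ for large $n$. ∎

**Theorem 1** *(Lower bound for scheduled modulation).* Under Assumption 1:

(i) every modulation satisfies
$$\log J(v)\ge2\sqrt{\frac nr\log\frac1\rho}-O(\log n);$$

(ii) for fixed $M$, every modulation with $\max_k\|v(k)\|\le M$ satisfies $\log J(v)=\Omega(n)$.

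*Proof.* For (i) we may assume $L\le2\sqrt{nc/r}$, since the claim is immediate otherwise. Then (3) gives (4) with $c_i=c/r$, and Proposition 1 applies.

For (ii), we have $G=O(1)$ in Lemma 3. If $d\ge n/2$, then $L=\Omega(n)$. Otherwise $e^{\Omega(n)}\le D_0\le nT_0=O(ne^L)$, and again $L=\Omega(n)$. ∎

## V. Tightness on Line Networks

Our constructions amplify pulses in successive rounds. Round $i$ applies the gain $e^{g_i}$ for $\tau_i$ steps, which must offset the decay during all later rounds. Early rounds are long with small gain, and late rounds are short with large gain.

**Lemma 4** *(Timetable).* Let $q\le n\le U$, and let $c_1,\dots,c_q$ lie in a fixed compact subset of $(0,\infty)$. Put $g_i=\sqrt{c_1+\dots+c_i}$ and $U_{q+1}=U$. For $i=q,\dots,1$, define
$$\tau_i=\lceil U_{i+1}/g_i\rceil,\qquad U_i=U_{i+1}+c_i(\tau_i+1).$$
Then $U_i\ge(1+c_i/g_i)U_{i+1}$, and
$$g_i\tau_i\ge U_{i+1}=U+\sum_{l>i}c_l(\tau_l+1),\tag{5}$$
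$$\sum_{i=1}^q(\tau_i+1)e^{2g_i}=O(nU)\,e^{2g_q}.\tag{6}$$

*Proof.* The first two claims follow from the definitions. For (6), note that
$$U_l\le U_{l+1}\big(1+c_l/g_l+2c_l/U\big),\qquad c_l/g_l\le2(g_l-g_{l-1}).$$
Multiplying over $l>i$ gives $U_{i+1}=O(U)e^{2g_q-2g_i}$. Since $\tau_i+1=O(U_{i+1})$, each term of (6) is $O(U)e^{2g_q}$. ∎

**Theorem 2** *(Line networks attain the lower bound).* Fix $r\ge2$, $a\ge0$ and $b>0$ with $\rho=a+2b<1$. Let $A$ be tridiagonal with diagonal entries $a$ and off-diagonal entries $b$, and let $B=e_1$. Let the bilinear matrices be $e_ie_j^T$ for $i\le r$ and $j\le r+1$, with all modulations admissible. Then
$$\log\mathcal E_{\rm sch}=2\sqrt{\frac nr\log\frac1\rho}+O(\log n).$$

*Proof.* The lower bound is Theorem 1. For the upper bound, we amplify $r$ pulses at a time and keep the recent ones in the slowest modes of the network.

*Step 1: coordinates.* Let $N=n-r$ and write $x=(y,\xi)$ with $y\in\mathbb R^r$. We call the entries of $y$ *registers*. The dynamics are
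$$y(k+1)=\Gamma(k)y(k)+\beta(k)\xi_1(k)+e_1u(k),$$
$$\xi(k+1)=H\xi(k)+b\,y_r(k)e_1.$$
Here $H$ is the line matrix of order $N$, and the matrix $\Gamma(k)$ and vector $\beta(k)$ can be chosen freely. Unless stated otherwise, $\beta=0$.

The eigenvalues of $H$ are $a+2b\cos(l\pi/(N+1))$. Relabel them so that $|\theta_1|\ge\dots\ge|\theta_N|$, and let $\phi_l$ be the corresponding unit eigenvectors. The explicit formulas give
$$|\theta_l|\ge\rho-O(l^2/n^2),\quad|\theta_{N-1}|=\Omega(n^{-2}),\quad|e_1^T\phi_l|=\Omega(n^{-3/2}).\tag{7}$$
The middle estimate holds because the eigenvalues are $\Omega(n^{-2})$ apart.

The matrix $\mathcal C=[e_1\ He_1\cdots H^{N-1}e_1]$ is triangular with diagonal $1,b,\dots,b^{N-1}$, and its columns have norm at most one. Hence $\|\mathcal C^{-1}\|\le e^{O(n^2)}$.

*Step 2: two operations.* Let $z\in\mathbb R^N$ have tame norm. Each operation below is a linear map of the state. It takes $t=n^{O(1)}$ steps and uses gains bounded by two, so it costs polynomial energy.

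*Write.* Suppose that $y_r=0$ and $l<r$. We can replace $\xi$ by $H^t(\xi+y_lz)$ and clear $y_l$, while preserving the other registers.

To do so, double register $l$ for $t_0$ steps. For the next $N$ steps hold it and set $y_r(k+1)=\alpha(k)y_l(k)$. In one more step clear registers $l$ and $r$. This adds $2^{t_0}b\,y_l\,\mathcal C\alpha$ to $H^t\xi$, where $y_l$ is the initial value and $\alpha$ lists the gains in reverse order. If $2^{t_0}b\ge\|\mathcal C^{-1}\|\|z\|$, some $\alpha$ with $\|\alpha\|\le1$ makes this term equal to $y_lH^tz$.

*Transfer from $\phi_l$.* Suppose that $y=0$. We can replace $\xi$ by $H^t(\xi+z\,\phi_l^T\xi)$ and end with $y=0$.

To do so, put $\epsilon=1/\|\mathcal C^{-1}\|$. Run $y_1(k+1)=y_1(k)+\beta_1(k)\xi_1(k)$ for $N$ steps, using the entries of $\epsilon\,\mathcal C^{-1}\phi_l$ as gains. Since $r\ge2$, register $r$ stays zero. Register 1 now holds $\epsilon\phi_l^T\xi$, and $\xi$ has become $H^N\xi$. Finish by writing register 1 with the vector $\epsilon^{-1}H^Nz$.

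*Step 3: the rounds.* We use $q=\lceil(N-1)/r\rceil$ rounds and track $N-1$ pulses. After each round, the tracked pulses have $y=0$ and are multiples of $\phi_1,\dots,\phi_s$ respectively, where $s$ is their number. Round $i$ has four parts.

(a) For $l=s,\dots,1$, transfer from $\phi_l$ with $z=\phi_{l+r}-\phi_l$. Every stored pulse moves up by $r$ indices.

(b) For $r$ steps let $\Gamma$ be the lower shift. This places one new pulse in each register. In round 1 we track only those in the first $N-1-(q-1)r$ registers, and in later rounds we track all $r$.

(c) Apply $\Gamma=e^{g_i}I$ for $\tau_i$ steps, then $\Gamma=\operatorname{diag}(1,\dots,1,0)$ once. The pulse from register $r$ now has $y=0$ and $\xi=e^{g_i\tau_i}\zeta$, where
$$\zeta=b\sum_{k=0}^{\tau_i}(e^{-g_i}H)^ke_1.$$
Summing the geometric series and using (7) gives $\|\zeta\|=O(1)$ and $|\phi_r^T\zeta|=\Omega(n^{-3/2})$.

(d) For each $l<r$, write register $l$ with $z=\phi_l$. Meanwhile $\zeta$ becomes $\zeta'=H^t\zeta$ with $t=n^{O(1)}$. Transfer from $\phi_r$ with the tame vector $z=\phi_r-\zeta'/(\phi_r^T\zeta')$. This turns $\zeta'$ into a multiple of $\phi_r$. The other tracked pulses are orthogonal to $\phi_r$ and keep their directions.

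After the last round, apply the lower shift for $r+1$ steps. The pulses born during these steps end at $e_1,\dots,e_r$ and $be_{r+1}$.

*Step 4: amplitudes.* Apart from the amplification periods there are $n^{O(1)}$ steps. By (7), the logarithmic amplitude that a tracked pulse loses in those steps, including the projection in (d), is at most some $P=n^{O(1)}$. We can choose $P\ge1$ independently of the $g_i$ and $\tau_i$.

Take the timetable of Lemma 4 with $U=nP$ and all $c_i$ equal to $c'=c+n^{-1/2}$. Let $h=\lceil n^{0.6}\rceil$.

During the amplification in round $l>i$, a pulse from round $i$ occupies a mode of index at most $\min\{(l-i+1)r,N-1\}$. By (7), its logarithmic loss per step is at most $c+O(n^{-0.8})$ if $l\le i+h$, and $O(\log n)$ otherwise. Since $c_l/g_l=\Omega(n^{-1/2})$, Lemma 4 gives
$$\sum_{l>i}\tau_l\le\frac{U_{i+1}}{c'},\qquad\sum_{l>i+h}\tau_l\le e^{-\Omega(n^{0.1})}U_{i+1}.$$
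For large $n$, the total loss is therefore at most
$$\Big(\frac{c+O(n^{-0.8})}{c+n^{-1/2}}+O(\log n)\,e^{-\Omega(n^{0.1})}+\frac1n\Big)U_{i+1}\le U_{i+1}\le g_i\tau_i.$$
Thus every tracked pulse ends with norm at least one, and
$$\mathcal W_v\succeq\operatorname{diag}\Big(I_r,\ b^2e_1e_1^T+\sum_{l<N}\phi_l\phi_l^T\Big).$$
By (7), $\lambda_{\min}(\mathcal W_v)=\Omega(n^{-3})$. By (6), $\|v\|^2\le n^{O(1)}e^{2\sqrt{qc'}}$. The result follows from $\sqrt{qc'}=\sqrt{nc/r}+O(1)$. ∎

**Remark 1** *(Some restriction on the modulation is necessary).* The network of Theorem 2 has $\mathcal E=O(n^2)$. Knowing the target, load register 1 and double it $O(n^2)$ times. Then produce the desired $\xi$ as in the write operation, and set $y$ from register 1 in the last step. This strategy uses gains of both signs. We show next that a sign constraint can restore the root-exponential law. •

## VI. Sign-Preserving Modulation of Symmetric Networks

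Let $A$ be symmetric positive definite and $B=e_1$. One bilinear input modulates the self-loop of the control node, and a second rescales all other links entering it:
$$A=\begin{bmatrix}a&p^T\\p&H\end{bmatrix},\qquad A_k=\begin{bmatrix}\gamma_k&\mu_kp^T\\p&H\end{bmatrix},\tag{8}$$
where $\gamma_k=a+v_1(k)$ and $\mu_k=1+v_2(k)$.

**Definition 2** *(Sign-preserving modulation).* A modulation of (8) is *sign-preserving* if $\mu_k\ge0$ and $\det A_k\ge0$ for all $k$.

Equivalently, $\mu_k\ge0$ and $\gamma_k\ge\mu_k\,p^TH^{-1}p$. The amplitude is unrestricted, and $A_k$ may be unstable.

**Theorem 3** *(The determinant governs the worst-case energy).* Fix $0<\rho_0\le\rho<1$ and $\nu>0$. Let $A$ be symmetric with $\rho_0I\preceq A\preceq\rho I$, and assume
$$\lambda_{\min}\Big(\sum_{k\ge0}A^ke_1e_1^TA^k\Big)\ge\exp(-n^\nu).\tag{9}$$
Over the sign-preserving modulations of (8), both $\log\mathcal E$ and $\log\mathcal E_{\rm sch}$ equal
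$$2\sqrt{\log(1/\det A)}+O(\log n).$$

*Proof.* We show that knowing the target saves at most a factor $n$ in the worst case, and then bound $\mathcal E_{\rm sch}$ from both sides. Assumption 1 holds with $m=r=\kappa=1$.

*Step 1: total nonnegativity.* An orthogonal change of coordinates fixing $e_1$ makes $A$ tridiagonal, with off-diagonal entries $b_1,\dots,b_{n-1}\ge0$. It preserves the form (8) and both energies.

Replacing $b_i$ by zero gives a matrix of norm at most $\rho$ whose powers have zero $(n,1)$ entry. Hence $|(A^k)_{n1}|\le k\rho^{k-1}b_i$, and the eigenvalue in (9) is $O(b_i^2)$. It follows that $\eta=\min\{\rho_0,b_1,\dots,b_{n-1}\}$ has a tame reciprocal.

Call index sets $\mathbf i=\{i_1<\dots<i_d\}$ and $\mathbf j=\{j_1<\dots<j_d\}$ *adjacent* if $|i_s-j_s|\le1$ for all $s$. A minor of a tridiagonal matrix vanishes unless its index sets are adjacent. In the adjacent case it is a product of principal minors and of the entries in positions $(i_s,j_s)$ with $i_s\ne j_s$ [8], [9]. In particular,
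$$\det A[\mathbf i,\mathbf j]\ge\eta^n\quad\text{for adjacent }\mathbf i,\mathbf j.\tag{10}$$

A principal minor of $A_k$ avoiding index 1 is positive. One containing index 1 equals $\det H'\,(\gamma_k-\mu_k\,p'^TH'^{-1}p')$, where $H'$ and $p'$ are the corresponding restrictions of $H$ and $p$. Maximizing $2p^Tz-z^THz$ over a coordinate subspace shows that $p'^TH'^{-1}p'\le p^TH^{-1}p$. So this minor is nonnegative, and every $A_k$ is totally nonnegative.

The reachability matrices for successive horizons satisfy $R^{(k+1)}=[e_1\ \ A_kR^{(k)}]$. Taking products and prepending the column $e_1$ both preserve total nonnegativity. Hence every $R^{(k)}$ is totally nonnegative.

*Step 2: one target is hard for all modulations.* Let $\Xi=\operatorname{diag}(1,-1,1,\dots)$ and $x_f=n^{-1/2}(1,-1,1,\dots)^T$. Pad $R_v$ with zero columns, if necessary, so that it has at least $n$ columns. By Whitney's density theorem [9], it is a limit of matrices $R_\epsilon$ with all minors positive.

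The cofactor formula shows that $\Xi(R_\epsilon R_\epsilon^T)^{-1}\Xi$ has positive entries. Apply the Perron theorem and pass to a subsequence. This gives a unit eigenvector $w$ of $\mathcal W_v$, for its smallest eigenvalue, with $\Xi w\ge0$. If $u$ steers the state to $x_f$, then
$$n^{-1/2}\le w^Tx_f\le\|R_v^Tw\|\,\|u\|=\lambda_{\min}(\mathcal W_v)^{1/2}\|u\|.$$
Thus $\|u\|^2+\|v\|^2\ge J(v)/n$, and so
$$\mathcal E_{\rm sch}/n\le\mathcal E\le\mathcal E_{\rm sch}.\tag{11}$$

*Step 3: lower bound.* Let $\lambda_s$ and $\theta_s$ be the eigenvalues of $A$ and $H$ in decreasing order, so that $\lambda_s\ge\theta_s\ge\lambda_{s+1}$. Put $c_s=\log(1/\lambda_s)$, which gives $S_n=\log(1/\det A)$. We use the notation of Section III, and may assume $L=O(\sqrt n)$. It suffices to verify (4).

Since $A_k-A$ has rank at most one, $\sigma_{s+1}(A_k)\le\lambda_s$. The product of the $j$ largest singular values of $A_k$ is thus at most $e^{G_k-S_j}/\rho_0$. Births do not increase volume, so
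$$\log V_n(K)\le\log V_i(t_{i+1})+\sum_{k\in\mathcal T_i}\big(G_k-S_{j(k)}\big)+O(T_i).\tag{12}$$

We claim that the first $i$ pulses cannot lose volume much faster than the $i$ slowest modes do:
$$\log V_i(K)\ge\log V_i(t_{i+1})-T_iS_i-O(T_i)-n^{O(1)}.\tag{13}$$
This is trivial if $i=0$ or $T_i=0$. Otherwise let $\omega$ be the vector of $i\times i$ minors of $[f_i\cdots f_1]$ at time $t_{i+1}$. By Step 1 we have $\omega\ge0$, and $\|\omega\|=V_i(t_{i+1})$.

Let $\bar A$ be $A$ with its first row set to zero. Minors that avoid the first row are the same for $A_k$ and $\bar A$, and all other minors of $\bar A$ vanish. Therefore $\Lambda^iA_k\ge\Lambda^i\bar A\ge0$ entrywise.

The symmetric nonnegative matrix $\Lambda^iH$ has a unit eigenvector $\psi\ge0$ for its largest eigenvalue $\vartheta=\theta_1\cdots\theta_i\le1$. Its entries are indexed by the $i$-subsets of $\{2,\dots,n\}$. For adjacent sets, (10) gives
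$$\psi_{\mathbf i}\ge\vartheta\psi_{\mathbf i}\ge\eta^n\psi_{\mathbf j}.$$
Any two such sets are joined by at most $n$ adjacent moves, obtained by moving each ordered element one step toward its destination. Some entry of $\psi$ is at least $2^{-n}$, so all entries are at least $2^{-n}\eta^{n^2}$.

Extend $\psi$ by zero to the sets containing 1. Because $i<n$, every $i$-subset of $\{1,\dots,n\}$ is adjacent to one that avoids 1. Hence
$$\psi^T(\Lambda^i\bar A)\omega\ge2^{-n}\eta^{n^2+n}\|\omega\|.$$
The matrix $\bar A$ maps into $\operatorname{span}(e_2,\dots,e_n)$ and acts there as $H$. It follows that
$$V_i(K)\ge\psi^T(\Lambda^i\bar A)^{T_i}\omega\ge\vartheta^{T_i}\,2^{-n}\eta^{n^2+n}\,V_i(t_{i+1}).$$
Interlacing gives $\vartheta\ge\rho_0e^{-S_i}$, which proves (13).

Together, (2), (12) and (13) give (4). Proposition 1 now yields the lower bound.

*Step 4: upper bound.* Let $N=n-1$, and now put $c_l=\log(1/\theta_l)$, a nondecreasing sequence. Take the timetable of Lemma 4 with $q=N$ and a polynomial $U$ chosen below. Interlacing gives $g_N^2\le\log(1/\det A)$.

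Set $\mu_k=0$ throughout. Round $i$ consists of one step with $\gamma_k=0$, followed by $\tau_i$ steps with $\gamma_k=e^{g_i}$. After round $N$, take one more step with $\gamma_k=0$. This modulation is sign-preserving.

We track the pulses created by the inputs at the steps with $\gamma_k=0$. The last of them ends at $e_1$, and the others end with first coordinate zero. Choose an orthonormal eigenbasis of $H$ in which $p$ has coordinates $p_l\ge0$. In this basis $\mathcal W_v\succeq\operatorname{diag}(1,XX^T)$, where
$$X_{li}=e^{g_i\tau_i}\,p_l\sum_{s=0}^{\tau_i}e^{-g_is}\,\theta_l^{k_i+s},\qquad k_i=\sum_{j>i}(\tau_j+1).$$

We first bound $\det X$. For integers $d_1>\dots>d_N\ge0$, the determinant $\det[\theta_l^{d_i}]$ equals $\prod_{l<l'}(\theta_l-\theta_{l'})$ times a Schur polynomial. That polynomial has nonnegative coefficients and contains the monomial $\prod_l\theta_l^{d_l-N+l}$ with coefficient one [12, Chapter I].

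The exponent ranges in the columns of $X$ are disjoint and decreasing. We may therefore expand $\det X$ by columns and keep only the term with every $s=0$. Moreover,
$$\prod_lp_l\prod_{l<l'}(\theta_l-\theta_{l'})=\big|\det[p\ Hp\cdots H^{N-1}p]\big|\ge\eta^{n^2},$$
because this matrix is triangular in the tridiagonal coordinates. Using $\theta_l<1$, we obtain
$$\det X\ge\eta^{n^2}\prod_ie^{g_i\tau_i-c_ik_i}.\tag{14}$$

Next we rescale $X$. Put $\alpha_i=\sum_{j>i}c_j(\tau_j+1)$ and $\beta_l=c_lk_l-\alpha_l\le0$. As a function of $i$, the quantity
$$c_lk_i-\alpha_i=\sum_{j>i}(c_l-c_j)(\tau_j+1)$$
is minimized at $i=l$. Hence $c_lk_i\ge\alpha_i+\beta_l$, with equality for $i=l$. Define $Z$ by
$$X=\operatorname{diag}(e^{-\beta_l})\;Z\;\operatorname{diag}(e^{g_i\tau_i-\alpha_i}).$$
Then $|Z_{li}|\le1/(1-\rho)$, and $\det Z\ge\eta^{n^2}$ by (14). Consequently $\sigma_N(Z)\ge e^{-P}$ for some $P=n^{O(1)}$ that does not depend on $U$.

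Choose $U=\max\{n,P\}$. By (5), $g_i\tau_i-\alpha_i\ge U$, so $\sigma_N(X)\ge1$ and $\mathcal W_v\succeq I$. By (6), $J(v)\le n^{O(1)}e^{2g_N}$. With (11), this completes the proof. ∎

**Example 1** *(A line with two modulated entries).* Let $A$ be the line matrix with $a>2b>0$ and $a+2b<1$. Then (8) modulates only the entries $(1,1)$ and $(1,2)$. Condition (9) follows from the bound on $\mathcal C^{-1}$ in the proof of Theorem 2. The recurrence for tridiagonal determinants gives $\det A=\Theta(\delta^n)$, where $\delta=(a+\sqrt{a^2-4b^2})/2$. For $a=1/2$ and $b=1/5$, sign-preserving modulation therefore gives
$$\mathcal E=\exp\big(2\sqrt{n\log2.5}+O(\log n)\big).$$
Without modulation, the energy is exponential in $n$. •

**Remark 2** *(Comparison with the bilinear Gramian).* In Theorems 2 and 3, scale the $F_j$ by a constant so that $\rho^2+\sum_j\|F_j\|^2$ is bounded by a constant less than one. This changes the energies by at most constant factors. The Gramian $\mathcal W$ of [1] then exists, has bounded norm, and satisfies
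$$\mathcal W=\sum_{k\ge0}A^kQA^k,\qquad Q=BB^T+\sum_jF_j\mathcal WF_j^T.$$
Here $Q$ has rank at most $r$. As in [2], the first $\lceil n/r\rceil-1$ terms have a singular sum, so $\lambda_{\min}(\mathcal W)=O(\rho^{2n/r})$. Thus $1/\lambda_{\min}(\mathcal W)$ exceeds both energies by an exponential factor. This is consistent with [1, Theorem 2], which restricts the input amplitude. •

## VII. Conclusions

For uniformly contractive networks with a fixed number of control nodes, scheduled modulation of fixed rank cannot bring the worst-case energy for unit targets below a root-exponential bound. Line networks attain that bound, up to polynomial factors, for every rank $r\ge2$. Under the hypotheses of Theorem 3, a root-exponential law also holds for target-dependent, sign-preserving modulation, with the exponent set by the determinant.

Both constructions use amplitudes that grow with $n$, which Theorem 1(ii) shows to be unavoidable for scheduled modulation. They also pass through very large intermediate states. Open questions include the effect of state constraints, the exact exponent for rank-one scheduled modulation without sign constraints, and sign-preserving modulation at several control nodes.
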